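# A Short Correctness Proof for the Pivot Algorithm for Latent-Variable PCFGs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the algorithm of Cohen and Collins (2014) recovers the rule parameters of a latent-variable PCFG. The main step is to write a likelihood gap as a sum of non-negative terms, and to keep only the terms indexed by pivot features. The resulting inequality settles both likelihood maximizations in the algorithm. It makes the strict convexity assumption of the original theorem unnecessary, and it also shows that EM solves both maximizations at a geometric rate.

## 1 Introduction

Latent-variable PCFGs (L-PCFGs) attach a hidden state to each non-terminal in a parse tree (Matsuzaki et al., 2005; Petrov et al., 2006). Cohen and Collins (2014) showed how to learn their parameters from trees with the states erased, provided that every state has "pivot" features that occur with no other state.

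Their analysis has four separate parts: a guarantee for `FastAnchorWords`, imported from topic modeling; a matrix decomposition theorem, proved in supplementary material; a cross-entropy argument, completed by an assumption of strict convexity; and an appeal to the global convergence of EM on concave objectives. We prove correctness of the same algorithm from two calculations:

1) *An inequality for pivots* (section 4.3). The log-likelihood lost by using wrong mixture weights is at least a constant times their divergence from the true weights. The proof is one line, and involves no concavity or rank condition. It handles both the estimation of rules and the alignment of states inside the matrix decomposition. With one use of Jensen's inequality, it also gives the convergence of EM.

2) *The variance identity* (section 5.2). This shows that every point selected by `FastAnchorWords` comes from a pivot.

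No earlier result on learning or matrix factorization is assumed. The proof occupies sections 4.3, 5.2 and 5.3.

## 2 Related Work

The algorithm and the theorem are due to Cohen and Collins (2014), and we keep their division into a decomposition stage and a rule stage. We know of no later proof of the theorem. We have not seen their supplementary material, so our comparisons are with the published text.

The pivot condition is the separability condition of Donoho and Stodden (2003), brought to topic models by Arora et al. (2012). The convex hull picture, and recovery through Bayes' rule, come from Arora et al. (2013), who analyze `FastAnchorWords` under noise using volume and perturbation lemmas. Gillis and Vavasis (2014) give a short proof for greedy selection without noise, based on strong convexity. The selection argument in our lemma 2 is a condensed Euclidean form of theirs, and we claim no new idea there.

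The closest work to our lemma 1 is that of Chaganty and Liang (2014), who recover hidden marginals by maximum likelihood when the conditional distributions are known and have full rank; see also Halpern et al. (2015). Lemma 1 uses pivots in place of rank, and so obtains a quantitative bound. In information-theoretic terms it is the familiar comparison of a channel with an erasure channel. The Jensen step in section 6.1 is standard in the analysis of EM (Csiszár and Tusnády, 1984; Vardi et al., 1985). Our contribution is to reduce all of the likelihood analysis to lemma 1.

## 3 Background

### 3.1 L-PCFGs

Each non-terminal $a$ has hidden states $h \in [m]=\{1,\dots,m\}$. An *in-terminal* $a(h_1)$ rewrites as $b(h_2)\,c(h_3)$ with probability $t(a \to b\,c, h_2,h_3 \mid a,h_1)$. A *pre-terminal* $a(h)$ emits a word. A *full tree* is generated by drawing a root and rewriting until only words remain. The learner sees *skeletal trees*, from which the states have been erased.

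### 3.2 Random Variables

Fix functions $\tau$ and $\rho$ that map skeletal inside trees and outside trees, respectively, to finite sets of features. A random node has a label $a$, a state $h_1$, an inside feature $f$ and an outside feature $g$. If its rule is $a\to b\,c$, its children have states $h_2,h_3$ and inside features $f_2,f_3$. We write $p$ for the joint distribution, and set
$$r(f\mid h,a)=p(f\mid h_1=h,a),\qquad s(g\mid h,a)=p(g\mid h_1=h,a).$$

We use the same three properties of the model as the original proof:

$$p(f,g\mid a)=\sum_h p(h\mid a)\,r(f\mid h,a)\,s(g\mid h,a), \tag{1}$$

$$p(g,f_2,f_3\mid a\to b\,c)=\sum_{h_1,h_2,h_3}p(h_1,h_2,h_3\mid a\to b\,c)\,s(g\mid h_1,a)\,r(f_2\mid h_2,b)\,r(f_3\mid h_3,c), \tag{2}$$

$$p(a\to b\,c,h_2,h_3\mid a,h_1)=t(a\to b\,c,h_2,h_3\mid a,h_1). \tag{3}$$

Our proof applies to any $p$ with these properties. They hold for the limit of counts taken over all nodes of all training trees, when trees have finite expected size. Indeed, a full tree with a marked node then has weight proportional to the probability of the tree. Cutting at the node factors this weight into an outside part and the probability of generating the inside tree from $a(h_1)$, and the two parts vary freely given $a(h_1)$. This gives Eq. 1, and shows that the inside tree is generated by the grammar independently of the outside tree. Expanding its first rule gives Eqs. 2 and 3.

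## 4 The Learning Algorithm and Its Correctness

### 4.1 The Pivot Assumption

**Definition 1 (Separability).** Let $\gamma>0$. A conditional distribution $K(x\mid z)$ on finite sets is *$\gamma$-separable* if each $z$ has a *pivot* $x_z$, meaning that $K(x_z\mid z)\ge\gamma$ and $K(x_z\mid z')=0$ for all $z'\ne z$.

Different values of $z$ necessarily have different pivots. Separability passes to products, with the constants multiplied, because a tuple of pivots is a pivot for the corresponding tuple of states.

**Assumption 1 (Pivots).** *There are $\alpha,\beta>0$ such that, for each $a$, the distribution $r(f\mid h,a)$ is $\alpha$-separable and $s(g\mid h,a)$ is $\beta$-separable.*

This presupposes $p(h\mid a)>0$ for all $h$ and $a$, since otherwise $r$ and $s$ are undefined.

### 4.2 The Algorithm and the Theorem

The algorithm of Cohen and Collins is as follows. As in their analysis, each optimization step is understood to return an exact optimum.

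**Step 0:** Obtain $\hat p(a\to b\,c\mid a)$, $\hat p(g,f_2,f_3\mid a\to b\,c)$ and $\hat p(f,g\mid a)$ as relative frequencies.

**Step 1:** For each non-terminal $a$, decompose the matrix $\hat p(f,g\mid a)$ by the method of section 5, obtaining $\hat r(f\mid h,a)$ and $\hat s(g\mid h,a)$.

**Step 2:** For each rule $a\to b\,c$ of positive frequency, find a distribution $\theta$ on $[m]^3$ that maximizes
$$\sum_{g,f_2,f_3}\hat p(g,f_2,f_3\mid a\to b\,c)\log\sum_{h_1,h_2,h_3}\theta(h_1,h_2,h_3)\,\hat s(g\mid h_1,a)\,\hat r(f_2\mid h_2,b)\,\hat r(f_3\mid h_3,c). \tag{4}$$

**Step 3:** For each rule, form $\hat p(a\to b\,c\mid a)\,\theta(h_1,h_2,h_3)$, taken to be zero if the rule has frequency zero. Normalize over $(b,c,h_2,h_3)$ to obtain $\hat t(a\to b\,c,h_2,h_3\mid a,h_1)$.

**Assumption 2 (Infinite Data).** *The three estimates in Step 0 equal the corresponding probabilities under $p$.*

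**Theorem 1.** *Under assumptions 1 and 2, there is a permutation $\sigma_a$ of the states of each non-terminal $a$ such that, for all rules and states,*
$$\hat t(a\to b\,c,h_2,h_3\mid a,h_1)=t\big(a\to b\,c,\sigma_b(h_2),\sigma_c(h_3)\mid a,\sigma_a(h_1)\big).$$

This is theorem 1 of Cohen and Collins without its strict convexity assumption. Their display also conditions on the rule; that form follows by normalizing over $h_2,h_3$. They write a single $\sigma$, but their proof obtains it from a separate decomposition for each $a$. Section 6.2 shows that the dependence on $a$ is unavoidable for any algorithm.

### 4.3 The Pivot Inequality, and the Proof of Theorem 1

For $\lambda,\mu\ge0$ define
$$d(\lambda,\mu)=\lambda\log(\lambda/\mu)-\lambda+\mu,$$
with $d(0,\mu)=\mu$, and $d(\lambda,0)=\infty$ for $\lambda>0$. Since $\log y< y-1$ for $y\neq 1$, we have $d(\lambda,\mu)\ge0$, with equality only if $\lambda=\mu$. Also $d(c\lambda,c\mu)=c\,d(\lambda,\mu)$ for $c>0$. The KL divergence between two distributions is $D(\theta^*\Vert\theta)=\sum_z d(\theta^*(z),\theta(z))$. We write $K\theta(x)=\sum_z K(x\mid z)\theta(z)$.

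**Lemma 1 (The Pivot Inequality).** *Let $K$ be $\gamma$-separable, let $\theta^*$ be a distribution, and put $L(\theta)=\sum_x K\theta^*(x)\log K\theta(x)$. For every distribution $\theta$,*
$$L(\theta^*)-L(\theta)\ \ge\ \gamma\,D(\theta^*\Vert\theta).$$
*In particular, $\theta^*$ is the only maximizer of $L$.*

*Proof:* At a pivot, $K\theta(x_z)=K(x_z\mid z)\,\theta(z)$, and likewise for $\theta^*$. Discarding the terms for all other $x$,
$$L(\theta^*)-L(\theta)=\sum_x d\big(K\theta^*(x),K\theta(x)\big)\ \ge\ \sum_z K(x_z\mid z)\,d\big(\theta^*(z),\theta(z)\big)\ \ge\ \gamma\,D(\theta^*\Vert\theta).\qquad\square$$

*Proof of theorem 1:* By Eq. 1 and theorem 2, proved in section 5, Step 1 returns $r$ and $s$ up to a permutation $\sigma_a$ for each $a$. Renumber the states of the true grammar so that $\hat r=r$ and $\hat s=s$.

Fix a rule $a\to b\,c$ of positive probability. By Eq. 2, the objective in Eq. 4 is the function $L$ of lemma 1, with
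$$K(g,f_2,f_3\mid h_1,h_2,h_3)=s(g\mid h_1,a)\,r(f_2\mid h_2,b)\,r(f_3\mid h_3,c)$$
and $\theta^*(h_1,h_2,h_3)=p(h_1,h_2,h_3\mid a\to b\,c)$. This $K$ is $\alpha^2\beta$-separable, so Step 2 returns $\theta^*$. Step 3 therefore forms $p(a\to b\,c,h_1,h_2,h_3\mid a)$ for every rule, and divides it by $p(h_1\mid a)$. By Eq. 3 the result is $t$. $\square$

## 5 The Matrix Decomposition

### 5.1 Problem Setting

We fix a non-terminal and drop it from the notation. The input is $m$, together with a matrix
$$Q_{f,g}=p(f,g)=\sum_{h=1}^m p(h)\,r(f\mid h)\,s(g\mid h),$$
where each $p(h)$ is positive and both $r$ and $s$ are separable. The goal is to find $r$ and $s$ under a common numbering of the states. Features of probability zero are given estimate zero and removed.

### 5.2 Recovering One Factor

Cohen and Collins use the following variant of the method of Arora et al. (2013).

**Step 1:** Compute a matrix $\Phi$, with one row $\phi(g)$ for each $g$, by canonical correlation analysis (CCA) of $Q$.

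**Step 2:** For each $f$, form the point $v_f=\sum_g p(g\mid f)\,\phi(g)$.

**Step 3** (`FastAnchorWords`)**:** Starting from an empty list, append $m$ times a point $v_f$ farthest from the linear span of the list. Then replace each entry in turn by a point farthest from the span of the other entries. Ties are broken arbitrarily. Call the result $y_1,\dots,y_m$.

**Step 4:** For each $f$, find a distribution $\hat r(h\mid f)$ that minimizes $\Vert\sum_h \hat r(h\mid f)\,y_h-v_f\Vert^2$. Set $\hat r(f\mid h)\propto p(f)\,\hat r(h\mid f)$.

All we need from Step 1 is that $Q\Phi$ has the same rank as $Q$. To check this, let $\Delta_F,\Delta_G$ be the diagonal matrices of the marginals of $Q$. CCA takes the singular value decomposition $\Delta_F^{-1/2}Q\Delta_G^{-1/2}=U\Sigma V^\top$ with $m$ components, which is exact as $Q$ has rank at most $m$. It sets $\Phi=\Delta_G^{-1/2}V$, so $Q=(Q\Phi)V^\top\Delta_G^{1/2}$ and no rank is lost. A Gaussian projection to at least $m$ dimensions would also do, with probability one.

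**Lemma 2.** *After a renumbering of the states, $\hat r(h\mid f)=p(h\mid f)$ and $\hat r(f\mid h)=r(f\mid h)$.*

*Proof:* Put $w_h=\sum_g s(g\mid h)\phi(g)$. Then $v_f=\sum_h p(h\mid f)\,w_h$, and $v_f=w_h$ when $f$ is a pivot for $h$. The pivot rows and pivot columns of $Q$ meet in an $m\times m$ diagonal matrix with positive diagonal, so $Q$ has rank $m$. The $v_f$ are rescaled rows of $Q\Phi$, so they span $m$ dimensions. Hence $w_1,\dots,w_m$ are linearly independent.

Let $W$ be spanned by a proper subset of the $w_h$, and let $v_f$ be a point farthest from $W$. Use a bar for orthogonal projection onto $W^\perp$. Each $w_h$ is one of the points, so $\Vert\bar w_h\Vert\le\Vert\bar v_f\Vert$ for all $h$, and in particular $\bar v_f\ne0$. The variance identity gives
$$\sum_h p(h\mid f)\,\Vert\bar w_h-\bar v_f\Vert^2=\sum_h p(h\mid f)\,\Vert\bar w_h\Vert^2-\Vert\bar v_f\Vert^2\le0 .$$
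Thus $\bar w_h=\bar v_f\neq0$ for some $h$; that is, $w_h\notin W$ and $v_f-w_h\in W$. Comparing coefficients of $w_h$ gives $p(h\mid f)=1$, so $v_f=w_h$.

Each selection, in either pass of Step 3, therefore picks a $w_h$ different from the other entries of the list. Renumber so that $y_h=w_h$. The error in Step 4 vanishes at $p(h\mid f)$, and by independence nowhere else. Bayes' rule then gives $r(f\mid h)$. $\square$

### 5.3 Aligning the Two Factors

The full decomposition runs the method of section 5.2 on $Q$ to obtain $\hat r$, and on $Q^\top$ to obtain a distribution $\tilde s(g\mid h')$. The two runs may number the states differently. The algorithm therefore finds a conditional distribution $u(h'\mid h)$ that maximizes
$$\sum_{f,g}Q_{f,g}\log\sum_{h,h'}\hat r(h\mid f)\,u(h'\mid h)\,\tilde s(g\mid h'), \tag{5}$$
and returns $\hat r(f\mid h)$ and $\hat s(g\mid h)=\sum_{h'}u(h'\mid h)\,\tilde s(g\mid h')$.

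**Theorem 2.** *After a single renumbering of the states, $\hat r=r$ and $\hat s=s$.*

*Proof:* Apply lemma 2 to both runs, and number the states as in the first. The index $h'$ is summed out of both Eq. 5 and the output, so its numbering is immaterial and we may take $\tilde s=s$. Define
$$K(f,g\mid h,h')=r(f\mid h)\,s(g\mid h'),\qquad \theta_u(h,h')=p(h)\,u(h'\mid h).$$
Then $K$ is $\alpha\beta$-separable, and $Q=K\theta_I$, where $I$ is the identity matrix. The argument of the logarithm in Eq. 5 is $K\theta_u(f,g)/p(f)$. Up to an additive constant, Eq. 5 is thus $L(\theta_u)$ with $\theta^*=\theta_I$. Lemma 1 forces $u=I$, so $\hat s=s$. $\square$

This completes the proof of theorem 1.

## 6 Additional Details

### 6.1 Convergence of EM

Cohen and Collins compute the maximizers of Eqs. 4 and 5 by EM. Lemma 1 justifies this as well.

**Proposition 1.** *Consider Eq. 4 or Eq. 5 with exact inputs, and let $\gamma=\alpha^2\beta$ or $\gamma=\alpha\beta$ respectively. From any strictly positive starting point, the EM iterates satisfy*
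$$D(\theta^*\Vert\theta_k)\le(1-\gamma)^k\,D(\theta^*\Vert\theta_0).$$

*Proof:* Let $\theta$ be the current iterate; inductively, $D(\theta^*\Vert\theta)$ is finite. The E-step computes the distribution
$$\theta^+(z)=\theta(z)\sum_x K(x\mid z)\,\frac{K\theta^*(x)}{K\theta(x)},$$
where $x$ ranges over the support of $K\theta^*$. If $\theta^*(z)>0$, this support carries all the mass of $K(\cdot\mid z)$. Jensen's inequality and lemma 1 then give
$$\sum_z\theta^*(z)\log\frac{\theta^+(z)}{\theta(z)}\ \ge\ \sum_{z,x}\theta^*(z)K(x\mid z)\log\frac{K\theta^*(x)}{K\theta(x)}=L(\theta^*)-L(\theta)\ \ge\ \gamma D(\theta^*\Vert\theta).$$
The left side is $D(\theta^*\Vert\theta)-D(\theta^*\Vert\theta^+)$, so $D(\theta^*\Vert\theta^+)\le(1-\gamma)D(\theta^*\Vert\theta)$.

For Eq. 4 the next iterate is $\theta^+$. For Eq. 5 it is $\theta^+(h,h')\,p(h)/\nu(h)$, where $\nu(h)=\sum_{h'}\theta^+(h,h')$. This rescaling lowers the divergence from $\theta^*$ by a further $\sum_h p(h)\log(p(h)/\nu(h))\ge0$. $\square$

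### 6.2 Two Points About the Statement

One example explains two choices in our formulation. Take $m=2$, an in-terminal $S$ and a pre-terminal $X$. The root is $S(1)$ or $S(2)$ with equal probability. The rules $S(h)\to X(h)\,S(h)$ and $S(h)\to X(h)\,X(h)$ each have probability $1/2$. The symbols $X(1)$ and $X(2)$ emit the words $1,2,3,4$ with probabilities $(1,0,1,2)/4$ and $(0,1,2,1)/4$. Let $\tau$ and $\rho$ return the leftmost word of their argument, with a special value for the empty outside tree.

Words 1 and 2 are pivots. The original strict convexity assumption, that Eq. 4 is strictly concave for exact inputs, also holds. This is because the eight feature triples in $\{3,4\}^3$ have positive probability, and on them $K$ is a Kronecker product of invertible $2\times2$ matrices.

**The permutation must depend on the non-terminal.** Exchanging the states of $X$ alone preserves the assumptions and the distribution of skeletal trees. In the first grammar an $X$ always has the same state as its parent, and in the second it never does. A permutation common to $S$ and $X$ preserves these properties. So no output matches both grammars up to a common permutation.

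**Counts must be taken over all nodes.** Section 3.2 of Cohen and Collins describes drawing a tree and then one uniform node from it. Read literally, this underweights nodes of large trees, and Eq. 3 can fail. In the example, a tree with $k$ occurrences of $S$ has $2k+1$ non-terminal nodes, exactly one of which uses $S\to X\,X$. Since $k$ and $1/(2k+1)$ are negatively correlated, the literal reading gives
$$p(S\to X\,X\mid S)=\frac{\mathbf E[1/(2k+1)]}{\mathbf E[k/(2k+1)]}>\frac1{\mathbf E[k]}=\frac12 .$$
By Step 3 of section 4.2, this number is a weighted average of the probabilities that the output assigns to the rule in the two states. They cannot then both be $1/2$. The theorem must therefore be read with a node distribution such as the one in our section 3.2.

## 7 Conclusion

The correctness of the pivot algorithm follows from one inequality for divergences and the variance identity. Pivots and exact statistics suffice: they force both likelihood maximizations to have unique solutions, and EM converges to those solutions geometrically.
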